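\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\triangleq}
\newcommand{\conv}{\mathrm{conv}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Adaptive Alternating Minimization: Convergence Without Summability and the Exact Worst-Case Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive alternating minimization performs one round of alternating minimization per time step while the constraint sets change. Niesen, Shah, and Wornell proved that, under the three point and four point properties, its cost converges to the optimum if the perturbations of the sets are summable.

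We show that summability can be dropped: the sets may converge arbitrarily slowly. This follows from a finite-time bound, in which a perturbation that occurred $k$ steps earlier has weight of order $1/k$. The bound is the exact worst case, including its constants, for every horizon and all positive perturbation sizes. For persistent perturbations of size $\eta$ and a cost with range $\Delta$, the worst steady state error is $4\eta\log(\Delta/\eta)+O(\eta)$. The logarithm is necessary even for Euclidean projections onto convex sets. As an application, we prove almost sure convergence, with a rate, for adaptive decomposition of mixtures.
\end{abstract}

\section{Introduction}

\subsection{Background}

Many problems in information theory, statistics, and signal processing ask for the minimum $D(\cP,\cQ)$ of a cost $D(P,Q)$ over a product set $\cP\times\cQ$. Alternating minimization optimizes the two variables in turn. Csisz\'ar and Tusn\'ady~\cite{ct} showed that it reaches the minimum under two inequalities, the three point and four point properties.

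Niesen, Shah, and Wornell~\cite{nsw} considered the case in which only approximations $\cP_n,\cQ_n$ of the sets are available at time $n$. Their adaptive alternating minimization (AAM) algorithm starts from $Q_0\in\cQ_0$ and computes
\begin{equation}\label{eq:aam}
P_n\in\argmin_{P\in\cP_n}D(P,Q_{n-1}),\qquad
Q_n\in\argmin_{Q\in\cQ_n}D(P_n,Q).
\end{equation}
We recall their main result. Here $d_H$ is the Hausdorff distance, $\omega$ is the modulus of continuity of $D$, and C1 and C2 are the three point and four point properties, stated in Section~\ref{sec:general}.

\begin{theorem}[{\cite[Theorem 4]{nsw}}]\label{thm:nsw}
Let $\cP_n,\cQ_n,\cP,\cQ$ be compact subsets of a compact metric space $\cM$, let $D:\cM\times\cM\to\R$ be continuous, and assume C1 and C2. If $\eps_n\defeq d_H(\cP_n,\cP)+d_H(\cQ_n,\cQ)\to0$, then $\liminf_n D(P_n,Q_n)=D(\cP,\cQ)$. If moreover
\begin{equation}\label{eq:sum}
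\sum_{n}\omega(2\eps_n)<\infty,
\end{equation}
then $D(P_n,Q_n)\to D(\cP,\cQ)$, and every limit point of the iterates is optimal.
\end{theorem}

Condition~\eqref{eq:sum} excludes sets estimated from samples, for which $\eps_n$ is typically at least of order $n^{-1/2}$. For this reason, only the lim inf statement is obtained in the mixture application of~\cite{nsw}. Theorem~\ref{thm:nsw} also gives no estimate at a finite time, and none for perturbations that do not vanish.

Later work addresses parts of these questions. For fixed sets, $O(1/n)$ rates were proved by Beck~\cite{beck} for convex problems and by L\'eger and Aubin-Frankowski~\cite[Theorem 2.3]{laf} under a five point property. For projections in Hilbert space, De Bernardi and Miglierina~\cite[Theorem 4.10]{dm} proved convergence to the solution set without summability, provided that the limiting convex sets form a regular pair with bounded best approximation sets. This covers compact convex sets, but gives no rate. H\"ausner et al.~\cite{hrso} bound the error of inexact alternating minimization for convex costs with quadratic coupling and quadratic growth. For the proximal gradient method, Kamijima, Marumo, and Takeda~\cite{kmt} show that a drift of $\gamma$ per step causes a worst-case tracking error of order $\sqrt\gamma$.

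\subsection{Our Contribution}

We determine the worst-case error of the AAM algorithm in the full generality of Theorem~\ref{thm:nsw}, with no convexity or growth assumption. Let $\alpha_n=\omega(d_H(\cP_n,\cP))$ and $\beta_n=\omega(d_H(\cQ_n,\cQ))$, and let $(P^*,Q^*)$ be optimal. Theorem~\ref{thm:main} bounds $D(P_N,Q_N)-D(\cP,\cQ)$ by
\[
\frac{D(P^*,Q_0)-D(\cP,\cQ)+\beta_0}{N}+\alpha_N+\beta_N
+\sum_{n=1}^{N-1}\Big(\frac{4\alpha_n}{N-n+1}+\frac{2\beta_n}{N-n}\Big).
\]
It follows that all conclusions of Theorem~\ref{thm:nsw} hold without~\eqref{eq:sum}, and that perturbations of size $\eta$ leave a steady state error of order at most $\eta\log(1/\eta)$. Theorem~\ref{thm:converse} shows that the displayed expression is the exact worst case, and that the steady state bound is sharp up to $O(\eta)$.

The upper bound combines the telescoping inequality of~\cite{ct,nsw} with the suffix averaging argument that Shamir and Zhang~\cite{sz} used for the last iterate of stochastic gradient descent. For subgradient methods, Harvey et al.~\cite{hlpr} showed that the resulting logarithm is necessary, and Zamani and Glineur~\cite{zg} found exact rates. Our Euclidean example follows the idea of the triangular construction in~\cite{hlpr}. The exact converse uses a different construction, in which C1 and C2 have to be enforced at all points, including those the algorithm never visits.

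\subsection{Organization}

Section~\ref{sec:setup} fixes notation and gives two lemmas. Section~\ref{sec:general} contains the main theorem, its converse, and their proofs. Section~\ref{sec:div} treats divergence minimization, and Section~\ref{sec:hilbert} treats projections in Hilbert space. Section~\ref{sec:concl} concludes.

\section{Notations and Technical Preliminaries}\label{sec:setup}

Throughout, $(\cM,d)$ is a compact metric space, $D:\cM\times\cM\to\R$ is continuous, and all constraint sets are nonempty and compact. The Hausdorff distance $d_H(\cA,\cB)$ is the least $t$ such that each point of either set is within distance $t$ of the other set. We write $D(\cA,\cB)$ for the minimum of $D$ on $\cA\times\cB$ and $\cG(\cA,\cB)$ for the set of minimizers. Put $\Delta\defeq\max D-\min D$ and
\[
\omega(t)\defeq\sup\big\{|D(A,B)-D(A',B')| : d(A,A')+d(B,B')\le t\big\}.
\]
By uniform continuity, $\omega(t)\to0$ as $t\to0$. Logarithms are natural, $(x)^+\defeq\max\{x,0\}$, and $H_k\defeq\sum_{i=1}^k1/i$, so that $\log(k+1)<H_k\le1+\log k$.

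\subsection{Some Lemmas}

\begin{lemma}\label{lem:transfer}
Let $\cA,\cA'\subset\cM$ be compact. For each $A\in\cA$ there is an $A'\in\cA'$ such that, for all $X\in\cM$, both $|D(A,X)-D(A',X)|$ and $|D(X,A)-D(X,A')|$ are at most $\omega(d_H(\cA,\cA'))$.
\end{lemma}
\begin{IEEEproof}
Take a point of $\cA'$ nearest to $A$.
\end{IEEEproof}

The next lemma is a form of the suffix averaging argument of~\cite{sz}.

\begin{lemma}\label{lem:suffix}
Let $y_0,\dots,y_N$ and $c_1,\dots,c_N$ be real numbers with
\begin{equation}\label{eq:suffix}
\sum_{n=j+1}^N(y_n-c_n)\le(N-j)\,y_j\qquad(0\le j<N).
\end{equation}
Then $y_N\le y_0+\sum_{n=1}^N c_n/(N-n+1)$.
\end{lemma}
\begin{IEEEproof}
Let $S_j\defeq\frac1{N-j}\sum_{n=j+1}^N(y_n-c_n)$, so that $S_j\le y_j$. For $1\le j<N$,
\[
(N-j+1)S_{j-1}=y_j-c_j+(N-j)S_j\ge(N-j+1)S_j-c_j.
\]
Hence $S_j\le S_{j-1}+c_j/(N-j+1)$. Sum over $j$, and use $S_0\le y_0$ and $y_N=S_{N-1}+c_N$.
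\end{IEEEproof}

\section{Adaptive Alternating Minimization Algorithms}\label{sec:general}

\subsection{Problem Statement}

We compare a sequence of sets $\{(\cP_n,\cQ_n)\}_{n\ge0}$ with a reference pair $(\cP,\cQ)$. The reference pair is arbitrary and need not be a limit of the sequence. Fix $(P^*,Q^*)\in\cG(\cP,\cQ)$ and numbers
\[
\alpha_n\ge\omega(d_H(\cP_n,\cP)),\qquad
\beta_n\ge\omega(d_H(\cQ_n,\cQ)),\qquad
\eta_n\defeq\alpha_n+\beta_n.
\]
Let $(P_n,Q_n)$ be generated by~\eqref{eq:aam}, with ties broken arbitrarily, and put
\[
e_n\defeq D(P_n,Q_n)-D(\cP,\cQ),\qquad
\Delta_n\defeq D(P^*,Q_n)-D(\cP,\cQ)\le\Delta.
\]
The problem is to determine how large the error $e_n$ can be.

\subsection{Conditions for Convergence and Exact Error Bounds}

As in~\cite{nsw}, we assume that some function $\delta:\cM\times\cM\to\R$ satisfies the following for all $n\ge1$.
\begin{itemize}
\item[(C1)] \emph{Three point property.} If $Q\in\cQ_{n-1}$ and $\widetilde P$ minimizes $D(\cdot,Q)$ over $\cP_n$, then
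\[
\delta(P,\widetilde P)+D(\widetilde P,Q)\le D(P,Q)\qquad\text{for all }P\in\cP_n.
\]
\item[(C2)] \emph{Four point property.} If $\widetilde P\in\cP_n$ and $\widetilde Q$ minimizes $D(\widetilde P,\cdot)$ over $\cQ_n$, then
\[
D(P,\widetilde Q)\le D(P,Q)+\delta(P,\widetilde P)\qquad\text{for all }P\in\cP_n,\ Q\in\cQ_n.
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Assume C1 and C2.
\begin{itemize}
\item[(a)] For all $0\le m<N$,
\begin{equation}\label{eq:main}
-\eta_N\le e_N\le\frac{\Delta_m+\beta_m}{N-m}+\eta_N
+\sum_{n=m+1}^{N-1}\Big(\frac{4\alpha_n}{N-n+1}+\frac{2\beta_n}{N-n}\Big).
\end{equation}
\item[(b)] If $\eta>0$ and $\limsup_n\eta_n\le\eta$, then
\begin{equation}\label{eq:steady}
\limsup_{n\to\infty}e_n\le4\eta\log\Big(1+\frac{\Delta}{4\eta}\Big)+6\eta.
\end{equation}
\item[(c)] If $\cP_n\to\cP$ and $\cQ_n\to\cQ$ in $d_H$, then $D(P_n,Q_n)\to D(\cP,\cQ)$, and every limit point of $\{(P_n,Q_n)\}$ lies in $\cG(\cP,\cQ)$.
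\item[(d)] If only $d_H(\cP_n,\cP_{n-1})+d_H(\cQ_n,\cQ_{n-1})\to0$, then $D(P_n,Q_n)-D(\cP_n,\cQ_n)\to0$.
\end{itemize}
\end{theorem}

For the converse, call an instance of the problem \emph{admissible} if $\cM$ is finite, $\omega(t)\le t$ for all $t$, and C1 and C2 hold with a nonnegative $\delta$.

\begin{theorem}\label{thm:converse}
The upper bounds~\eqref{eq:main} and~\eqref{eq:steady} are sharp in the following sense.
\begin{itemize}
\item[(a)] Let $N\ge1$, $\alpha_1,\dots,\alpha_N>0$, $\beta_0,\dots,\beta_N\ge0$, $\Delta_0>\beta_0$, and $\zeta>0$ be given. There is an admissible instance with this value of $\Delta_0$, with
\[
d_H(\cP_n,\cP)\le\alpha_n\quad(1\le n\le N),\qquad
d_H(\cQ_n,\cQ)\le\beta_n\quad(0\le n\le N),
\]
and with $(\cP_n,\cQ_n)=(\cP,\cQ)$ for $n>N$, in which $e_N$ is within $\zeta$ of the upper bound in~\eqref{eq:main} for $m=0$.
\item[(b)] Let $\eta>0$ and $\overline\Delta\ge8\eta$. There is an admissible instance with $\Delta\le\overline\Delta$, and with $d_H(\cP_n,\cP)\le\eta$ and $\cQ_n=\cQ$ for all $n$, in which
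\[
\limsup_{n\to\infty}e_n\ge4\eta\log\frac{\overline\Delta}{4\eta}-3\eta.
\]
\end{itemize}
The minimizers in~\eqref{eq:aam} are unique, up to time $N$ in (a) and at all times in (b).
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main}(c) is Theorem~\ref{thm:nsw} with hypothesis~\eqref{eq:sum} removed. Rates follow by choosing $m$ in~\eqref{eq:main}. For example, if $\eta_n=O(n^{-s})$ with $s>0$, then $m=\lfloor N/2\rfloor$ gives $|e_N|=O(N^{-1}+N^{-s}\log N)$. For $\Delta=\overline\Delta$, the two steady state bounds differ by less than $11\eta$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with (a). Lemma~\ref{lem:transfer} gives a pair in $\cP\times\cQ$ of cost at most $D(P_N,Q_N)+\eta_N$, which proves the lower bound. For the upper bound, shift time so that $m=0$. For $1\le n\le N$, define
\begin{equation}\label{eq:yc}
y_n\defeq D(P_n,Q_{n-1})+\alpha_n+\beta_{n-1},\qquad
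c_n\defeq\begin{cases}4\alpha_n+2\beta_{n-1},&n<N,\\ 2\alpha_N+2\beta_{N-1},&n=N.\end{cases}
\end{equation}
Apply Lemma~\ref{lem:transfer} twice, to move $Q_{n-1}$ first into $\cQ$ and then into $\cQ_n$. Since $Q_n$ minimizes $D(P_n,\cdot)$ over $\cQ_n$, we get
\begin{equation}\label{eq:half}
D(P_n,Q_n)\le D(P_n,Q_{n-1})+\beta_{n-1}+\beta_n=y_n-\alpha_n+\beta_n.
\end{equation}

As in~\cite{nsw}, adding C1 and C2 eliminates $\delta$. For all $P'\in\cP_n$ and $Q'\in\cQ_n$,
\[
D(P_n,Q_{n-1})+D(P',Q_n)\le D(P',Q_{n-1})+D(P',Q').
\]
Fix $(P,Q)\in\cP\times\cQ$, and let $P'$ and $Q'$ be the points that Lemma~\ref{lem:transfer} assigns to $P$ and $Q$. The point $P'$ occurs three times and $Q'$ occurs once, so
\[
D(P_n,Q_{n-1})+D(P,Q_n)\le D(P,Q_{n-1})+D(P,Q)+3\alpha_n+\beta_n.
\]
With $\Phi_n(P)\defeq D(P,Q_n)-\beta_n$, this reads
\begin{equation}\label{eq:step}
y_n-c_n\le\Phi_{n-1}(P)-\Phi_n(P)+D(P,Q)\qquad(1\le n<N).
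\end{equation}
At time $N$ we use only the minimality of $P_N$. It gives $D(P_N,Q_{N-1})\le D(P,Q_{N-1})+\alpha_N$, that is, $y_N-c_N\le\Phi_{N-1}(P)$. Adding~\eqref{eq:step} for $j<n<N$ to this inequality yields
\begin{equation}\label{eq:tele}
\sum_{n=j+1}^N(y_n-c_n)\le\Phi_j(P)+(N-j-1)D(P,Q)
\end{equation}
for all $0\le j<N$ and all $(P,Q)\in\cP\times\cQ$.

We now choose a different pair $(P,Q)$ for each $j$. For $j\ge1$, let $P\in\cP$ and $Q\in\cQ$ be the points that Lemma~\ref{lem:transfer} assigns to $P_j$ and $Q_{j-1}$. Then $D(P,Q)\le y_j$ by~\eqref{eq:yc}, and
\[
\Phi_j(P)\le D(P_j,Q_j)+\alpha_j-\beta_j\le y_j
\]
by~\eqref{eq:half}. Thus~\eqref{eq:tele} implies~\eqref{eq:suffix}. For $j=0$, take $(P,Q)=(P^*,Q^*)$. Then~\eqref{eq:tele} is~\eqref{eq:suffix} with
\[
y_0\defeq D(\cP,\cQ)+\frac{\Delta_0-\beta_0}{N}.
\]
Lemma~\ref{lem:suffix} and~\eqref{eq:half} now give
\begin{equation}\label{eq:compact}
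e_N\le\frac{\Delta_0-\beta_0}{N}+\sum_{n=1}^N\frac{c_n}{N-n+1}-\alpha_N+\beta_N.
\end{equation}
On substituting the values of $c_n$, the right side becomes the upper bound in~\eqref{eq:main}.

For (b), fix $\eta'>\eta$ and $k\defeq1+\lfloor\Delta/(4\eta')\rfloor$. Take $m=N-k$ in~\eqref{eq:main}, and note that $2/(N-n)\le4/(N-n+1)$ for $n<N$. For all large $N$,
\[
e_N\le\frac{\Delta+\eta'}{k}+\eta'+4\eta'(H_k-1)
\le6\eta'+4\eta'\log\Big(1+\frac{\Delta}{4\eta'}\Big).
\]
Letting $\eta'\downarrow\eta$ proves (b).

For (c), choose $\alpha_n$ and $\beta_n$ as small as allowed, so that $\eta_n\to0$. Then $e_n\ge-\eta_n$ and (b) with $\eta\downarrow0$ show that $e_n\to0$. A limit point of the iterates has distance zero from the closed set $\cP\times\cQ$, so it lies in that set. It is optimal by continuity of $D$.

For (d), fix $k$ and apply (a) with $m=N-k$ and reference pair $(\cP_N,\cQ_N)$. By the triangle inequality for $d_H$, the smallest allowed values of $\alpha_n$ and $\beta_n$ for $N-k\le n\le N$ tend to zero as $N\to\infty$. Hence the nonnegative quantity $D(P_N,Q_N)-D(\cP_N,\cQ_N)$ has lim sup at most $\Delta/k$. Since $k$ is arbitrary, the proof is complete.

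\subsection{Proof of Theorem~\ref{thm:converse}}

The reference problem will be to find the smallest entry of a matrix, with $P$ selecting a row and $Q$ a column. The perturbation at time $n$ steers the algorithm to row $n$ and column $n$. An extra column, and an extra copy of row $n$, ensure that C1 and C2 also hold away from this path.

\emph{The matrix.}
We first prove (a). Take $\tau>0$ so small that all $a_n\defeq\alpha_n-5\tau$ are positive and $\Lambda\defeq\Delta_0-\beta_0-\tau\ge0$. In this proof, $c_n$ is defined as in~\eqref{eq:yc} with $a_n$ in place of $\alpha_n$, and
\[
y_0\defeq0,\qquad y_n\defeq\frac{\Lambda}{N}+\sum_{k=1}^n\frac{c_k}{N-k+1}\quad(1\le n\le N).
\]
The $y_n$ are strictly increasing. Let $B(0,0)\defeq\Lambda$, and for all other $0\le j,i\le N$ let
\[
B(j,i)\defeq y_j+(N-i)(y_i-y_j)^+.
\]
Then $B(j,i)\ge y_j$, with equality when $j\ge1$ and $i\le j$. Moreover,
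\begin{align}
B(j,n)-y_j+y_n&=B(j,n-1)+c_n &&(0\le j<n\le N),\label{eq:B1}\\
B(j,n)-y_j&\ge2a_n &&(0\le j<n<N).\label{eq:B2}
\end{align}
For $n=1$, identity~\eqref{eq:B1} says that $Ny_1=\Lambda+c_1$. For $n\ge2$, its left side minus $B(j,n-1)$ equals $(N-n+1)(y_n-y_{n-1})=c_n$. Inequality~\eqref{eq:B2} follows from $(N-n)(y_n-y_j)\ge\frac{N-n}{N-n+1}c_n\ge c_n/2$.

Add a column labelled $*$, and define
\[
A(j,i)\defeq B(j,i)+\tau\quad(i\ne*),\qquad A(j,*)\defeq y_j.
\]
The unique smallest entry of $A$ is $A(0,*)=0$.

\emph{The sets.}
A \emph{row point} is a pair $x=(j,\sigma)$, where $j$ is a row and $\sigma$ is a real function on the columns. A \emph{column point} is a pair $q=(i,\rho)$, where $i$ is a column and $\rho$ is a real function on the rows. For such points, put
\[
F(x,i)\defeq A(j,i)+\sigma(i),\qquad D(x,q)\defeq F(x,i)+\rho(j).
\]
On all other ordered pairs of points, put $D\defeq0$. Let $\cP$ consist of all row points $(j,0)$ and $\cQ$ of all column points $(i,0)$. Thus $D(\cP,\cQ)=0$ and $P^*=(0,0)$.

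For $0\le n\le N$, let $\rho_n(j)\defeq-\beta_n$ if $j=n+1$, and $\rho_n(j)\defeq\beta_n$ otherwise. Let $\cQ_n$ consist of the points $(i,\rho_n)$ for all columns $i$, and write $q_n\defeq(n,\rho_n)$.

For $1\le n\le N$, the set $\cP_n$ contains one point $x_{j,n}=(j,\sigma)$ for each row $j\ne n$, given by
\[
\sigma(i)=\begin{cases}-a_n,&\text{if }i=n\text{ and }j<n<N,\\ a_n,&\text{otherwise.}\end{cases}
\]
It also contains two points $s_n$ and $r_n$ in row $n$. For these, the values of $\sigma(i)+a_n$ are
\[
\begin{array}{c|cccc}
 & i=n-1 & i=n & i=* & \text{other }i\\ \hline
s_n & -2\tau & -4\tau & -2\tau & -2\tau\\
r_n & -\tau & -5\tau & -5\tau & -3\tau
\end{array}
\]
Finally, let $\cP_0=\cP$, and let $(\cP_n,\cQ_n)=(\cP,\cQ)$ for $n>N$.

Let $\cM$ be the finite set of all these points. Two row points in the same row have distance $\|\sigma-\sigma'\|_\infty$, and two column points in the same column have distance $\|\rho-\rho'\|_\infty$. All other distances equal one constant, chosen larger than $\Delta$ and than the distances just defined. This is a metric, and $D$ is $1$-Lipschitz in each argument, so $\omega(t)\le t$. The Hausdorff distances satisfy the stated bounds. With $Q_0\defeq q_0$, we have $D(P^*,Q_0)=\Lambda+\tau+\beta_0=\Delta_0$.

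\emph{The minimizers.}
Fix $1\le n\le N$, and put $E_n(x)\defeq F(x,n)-F(x,*)$. We establish three facts.
\begin{itemize}
\item[(i)] For $x\in\cP_n\setminus\{s_n\}$, the unique minimizer of $F(x,\cdot)$ is $*$; in particular, $E_n(x)>0$. The unique minimizer of $F(s_n,\cdot)$ is $n$, and $E_n(s_n)=-\tau$.
\item[(ii)] $F(r_n,i)\le F(s_n,i)-\tau$ for all $i\ne n-1$.
\item[(iii)] $E_n(x)+D(s_n,q_{n-1})\le D(x,q_{n-1})$ for all $x\in\cP_n\setminus\{s_n\}$.
\end{itemize}
For $x=(j,\sigma)\in\cP_n$ and $i\ne*$,
\[
F(x,i)-F(x,*)=B(j,i)-y_j+\tau+\sigma(i)-\sigma(*).
\]
This equals $-\tau$ when $(x,i)=(s_n,n)$. In every other case it is at least $\tau$, by $B(j,i)\ge y_j$ and~\eqref{eq:B2}. This proves (i). Fact (ii) is read from the table.

For (iii), note that $D(s_n,q_{n-1})=y_n-a_n-\beta_{n-1}-\tau$. If $x=r_n$, then $E_n(x)=\tau$, and (iii) is an equality. If $x=x_{j,n}$ with $j>n$, then $E_n(x)=\tau$. The left side of (iii) is then at most $y_n$, and the right side is at least $y_j$. If $x=x_{j,n}$ with $j<n$, then
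\[
E_n(x)=B(j,n)-y_j+\tau-2a_n\mathbf 1_{\{n<N\}}.
\]
Since $c_n=2a_n+2\beta_{n-1}+2a_n\mathbf 1_{\{n<N\}}$, identity~\eqref{eq:B1} shows that the left side of (iii) equals
\[
B(j,n-1)+a_n+\beta_{n-1}=D(x,q_{n-1})-\tau.
\]
This proves (iii).

All points of $\cQ_n$ share the function $\rho_n$, so minimizing $D(x,\cdot)$ over $\cQ_n$ amounts to minimizing $F(x,\cdot)$. By (i) and (iii), the algorithm is therefore forced to choose $P_n=s_n$ and $Q_n=q_n$ for $1\le n\le N$.

\emph{Conditions C1 and C2.}
For $1\le n\le N$ and $x\in\cP_n\setminus\{s_n\}$, put
\[
\delta(x,s_n)\defeq E_n(x),\qquad\delta(s_n,x)\defeq\tau,
\]
and put $\delta\defeq0$ on all other pairs. The point $s_n$ lies in no $\cP_{n'}$ with $n'\ne n$, because the point of such a set in row $n$ has $\sigma(*)\ge0$. Hence $\delta$ is well defined and nonnegative.

Let $1\le n\le N$. By (i), for $P,\widetilde P\in\cP_n$ and the minimizer $\widetilde Q$ of $D(\widetilde P,\cdot)$ over $\cQ_n$,
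\[
\delta(P,\widetilde P)=D(P,\widetilde Q)-\min_{Q\in\cQ_n}D(P,Q).
\]
This gives C2. For C1, let $Q\in\cQ_{n-1}$, and let $\widetilde P$ minimize $D(\cdot,Q)$ over $\cP_n$. If $Q=q_{n-1}$, then $\widetilde P=s_n$, and C1 follows from (iii). Otherwise, (ii) gives
\[
D(\widetilde P,Q)\le D(r_n,Q)\le D(s_n,Q)-\tau.
\]
Thus $\widetilde P\ne s_n$, and C1 holds for $P=s_n$. For every other $P$ we have $\delta(P,\widetilde P)=0$, and C1 holds by minimality.

For $n>N$, the function $\delta$ vanishes on $\cP\times\cP$, and $*$ is the unique best column of every row of $A$. So C1 and C2 hold there too, and the instance is admissible.

\emph{The error.}
We have
\begin{equation}\label{eq:value}
e_N=D(s_N,q_N)=y_N-a_N+\beta_N-3\tau.
\end{equation}
As $\tau\to0$, this tends to the right side of~\eqref{eq:compact}. Part (a) follows.

\emph{The periodic instance.}
For (b), let $N\defeq\lfloor\overline\Delta/(4\eta)\rfloor\ge2$. Use the same construction with $a_n=a\defeq\eta-5\tau$, $\beta_n=0$, and $\Lambda=0$. Now $B(j,0)=B(j,N)=y_j$ for every $j$, so we can merge columns $0$ and $N$ of $A$ before defining the points. Columns $n-1$ and $n$ remain distinct because $N\ge2$. The definitions of $\cP_1,\dots,\cP_N$ and the proofs of (i)--(iii), C1, and C2 therefore apply unchanged.

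Extend the sets periodically by $\cP_{n+N}\defeq\cP_n$ for $n\ge1$, and keep $\cQ_n=\cQ$. Conditions C1 and C2 hold for all $n$ with the same $\delta$. Since $q_N=q_0$, the iterates are periodic. By~\eqref{eq:value},
\[
e_{kN}=a(4H_N-3)-3\tau\qquad(k\ge1).
\]
As $H_N>\log(N+1)>\log(\overline\Delta/(4\eta))$, this exceeds the claimed bound when $\tau$ is small.

It remains to bound $\Delta$. We have $y_j\le\sum_{n\le j}c_n$, and $(N-i)(y_i-y_j)\le\sum_{j<n\le i}c_n$ for $i>j$. Hence $0\le B(j,i)\le\sum_nc_n\le(4N-2)\eta$. All values of $D$ thus lie in $[-\eta,(4N-1)\eta]$, and $\Delta\le4N\eta\le\overline\Delta$. This completes the proof.

\section{Divergence Minimization}\label{sec:div}

We return to the mixture problem of~\cite[Section IV]{nsw}, in which~\eqref{eq:sum} fails.

\subsection{Setting}

Let $\cM$ be the set of distributions on a finite set $\Sigma$ whose entries are all at least $b>0$. Give it the maximum metric, and let $D(P,Q)=D(P\|Q)$ be the Kullback--Leibler divergence. This function is smooth on the convex compact set $\cM\times\cM$, so $\omega(t)\le Lt$ for a constant $L$. For convex compact $\cP_n$ and $\cQ_n$, conditions C1 and C2 hold with $\delta(P,\widetilde P)=D(P\|\widetilde P)$~\cite{ct}.

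\subsection{Application: Decomposition of Mixtures}

Let $\mu_1,\dots,\mu_I$ be known distributions on a finite set $\cY$, with all $\mu_i(y)\ge\mu_0>0$. We observe i.i.d.\ samples $Y_1,Y_2,\dots$ from $\pi=\sum_i\theta_i\mu_i$, where the unknown weights satisfy $\theta_i\ge\theta_0>0$. Let $\pi_n$ be the empirical distribution of the first $n$ samples. On $\Sigma=\{1,\dots,I\}\times\cY$, let $\cP_n$ be the set of distributions with $\cY$-marginal $\pi_n$, and let
\[
\cQ_n=\cQ\defeq\Big\{Q: Q(i,y)=\tilde\theta_i\mu_i(y),\ \sum_i\tilde\theta_i=1,\ \tilde\theta_i\ge\theta_0\text{ for all }i\Big\}.
\]
The limiting problem has optimal value zero. It is shown in~\cite{nsw} that $\liminf_nD(P_n\|Q_n)=0$ almost surely.

\begin{theorem}\label{thm:mix}
Almost surely, the AAM algorithm satisfies $D(P_N\|Q_N)=O\big(N^{-2/3}(\log N)^{1/3}\big)$.
\end{theorem}
\begin{IEEEproof}
By the chain rule, the minimizer of $D(\cdot\|Q)$ over $\cP_n$ is $P(i,y)=\pi_n(y)Q(i|y)$. For $Q\in\cQ$ we have $Q(i|y)\ge\theta_0\mu_0$. We may therefore restrict $\cP_n$ to the distributions $\pi_n(y)W(i|y)$ whose conditional distribution $W$ has all entries at least $\theta_0\mu_0$. This changes neither the iterates nor $D(\cP_n,\cQ)$. The restricted sets are convex and compact, and
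\[
d_H(\cP_n,\cP_N)\le\|\pi_n-\pi_N\|_\infty.
\]
Almost surely, $\min_y\pi_n(y)\ge\mu_0/2$ for all large $n$. From then on, the sets lie in $\cM$ with $b=\theta_0\mu_0^2/2$.

By Hoeffding's inequality, for given $y$ and $0\le s<t\le N$, the bound
\[
\Big|\sum_{l=s+1}^t\big(\mathbf 1_{\{Y_l=y\}}-\pi(y)\big)\Big|\le\sqrt{2(t-s)\log N}
\]
fails with probability at most $2N^{-4}$. By a union bound and the Borel--Cantelli lemma, almost surely it holds for all $y,s,t$ once $N$ is large. For $k\le N/2$, the identity
\[
\pi_N(y)-\pi_{N-k}(y)=\frac1N\sum_{l=N-k+1}^N\big(\mathbf 1_{\{Y_l=y\}}-\pi(y)\big)-\frac kN\big(\pi_{N-k}(y)-\pi(y)\big)
\]
then gives $\|\pi_N-\pi_{N-k}\|_\infty\le3\sqrt{k\log N}/N$.

Apply~\eqref{eq:main} with reference pair $(\cP_N,\cQ)$ and $m=N-K$, where $K\le N/2$. We obtain
\[
D(P_N\|Q_N)-D(\cP_N,\cQ)
\le\frac\Delta K+\sum_{k=1}^{K-1}\frac{12L\sqrt{k\log N}}{N(k+1)}
\le\frac\Delta K+\frac{24L\sqrt{K\log N}}{N}.
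\]
Choose $K=\lceil N^{2/3}(\log N)^{-1/3}\rceil$. The claim follows because
\[
D(\cP_N,\cQ)\le D(\pi_N\|\pi)\le\sum_y\frac{(\pi_N(y)-\pi(y))^2}{\pi(y)}=O\Big(\frac{\log N}{N}\Big).
\]
\end{IEEEproof}

By Pinsker's inequality, the $\cY$-marginal of $Q_N$ converges to $\pi$ almost surely. If the $\mu_i$ are linearly independent, the estimated weights therefore converge to the true ones. We do not claim that the rate in Theorem~\ref{thm:mix} is optimal for this model.

\section{Projections in Hilbert Space}\label{sec:hilbert}

The instances in Theorem~\ref{thm:converse} use a specially designed cost. We now show that the logarithm in~\eqref{eq:steady} also occurs for ordinary projections onto convex sets.

\subsection{Setting}

Let $\cM$ be a compact subset of a Hilbert space, with diameter $R$, and let $D(P,Q)=\|P-Q\|^2$. For convex $\cP_n$ and $\cQ_n$, conditions C1 and C2 hold with $\delta=D$~\cite{ct}. Here $\omega(t)\le2Rt$ and $\Delta\le R^2$. If $d_H(\cP_n,\cP)+d_H(\cQ_n,\cQ)\le\eps$ for all large $n$, then~\eqref{eq:steady} gives
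\begin{equation}\label{eq:hilbert}
\limsup_{n\to\infty}e_n\le8R\eps\log\Big(1+\frac{R}{8\eps}\Big)+12R\eps.
\end{equation}
The proofs of Theorem~\ref{thm:main}(a) and (b) use compactness only for the existence of nearest points and minimizers, and for $\Delta<\infty$. Hence~\eqref{eq:hilbert} holds for closed convex subsets of any set of diameter $R$, in any dimension and with no regularity assumption.

\subsection{Application: Steady State Error of Alternating Projections}

As a dimension-free bound, \eqref{eq:hilbert} is optimal up to a constant factor.

\begin{theorem}\label{thm:euclid}
Let $0<\eps\le1$ and $N=\lfloor1/\eps\rfloor$. There are compact convex sets $\cP$, $\cP_n$, and $\cQ_n=\cQ$ in the ball of radius $3$ in $\R^{N+1}$, with $d_H(\cP_n,\cP)\le\eps$ for all $n$, such that for every starting point
\[
\limsup_{n\to\infty}e_n\ge\frac\eps4\log\frac1\eps.
\]
\end{theorem}
\begin{IEEEproof}
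Let $w_1,\dots,w_N$ be an orthonormal basis of $\R^N$, and let $t_n\defeq N-n+1$. Put $x_0\defeq0$, $f_0\defeq0$, and for $1\le n\le N$,
\[
g_n\defeq w_n-\sum_{l<n}\frac{w_l}{2t_l},\qquad
x_n\defeq-\sqrt{\frac\eps2}\sum_{i=1}^ng_i,\qquad
f_n\defeq\frac\eps8\sum_{i=1}^n\frac1{t_i}.
\]
For $l\le n$, the coefficient of $w_l$ in $\sum_{i\le n}g_i$ is $1-(n-l)/(2t_l)\in[0,1]$. Hence $\|x_n\|^2\le1/2$. Also $f_n\le f_N=\eps H_N/8\le\sqrt\eps/4$, since $H_N\le2\sqrt N$.

For $i<n$ we have $\langle g_n,g_i\rangle=-1/(2t_i)+\frac14\sum_{l<i}t_l^{-2}$. Since $\sum_{l<i}t_l^{-2}\le1/t_i$ for every $i$,
\[
-\frac1{2t_i}\le\langle g_n,g_i\rangle\le-\frac1{4t_i}\quad(i<n),\qquad
\|g_n\|^2\le1+\frac1{4t_n}\le\frac32-\frac1{4t_n}.
\]
It follows that, for $1\le n\le N$ and $0\le j\le N$ with $j\ne n$,
\begin{equation}\label{eq:interp}
\langle x_{n-1}-x_n,\,x_j-x_n\rangle\le\frac{3\eps}{4}+f_j-f_n.
\end{equation}
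Indeed, for $j<n$ the left side is $\frac\eps2\sum_{i=j+1}^n\langle g_n,g_i\rangle\le\frac\eps2\big(\frac32-\sum_{i=j+1}^n\frac1{4t_i}\big)$, and the last expression is the right side. For $j>n$ the left side is $-\frac\eps2\sum_{i=n+1}^j\langle g_n,g_i\rangle\le\eps(j-n)/(4t_n)\le\eps/4$, while $f_j\ge f_n$.

Let $z_n\defeq(x_n,1+f_n)\in\R^N\times\R$, and define
\begin{gather*}
\cQ\defeq\{(x,0):\|x\|\le1\},\qquad\cP\defeq\conv\{z_0,\dots,z_N\},\\
\cC_n\defeq\conv\big(\{z_n\}\cup\{z_j+(0,\eps):j\ne n\}\big)\qquad(1\le n\le N).
\end{gather*}
These sets lie in the ball of radius $3$, and $d_H(\cC_n,\cP)\le\eps$. Since $f_n>0$ for $n\ge1$, the value $D(\cP,\cQ)=1$ is attained only by $z_0$ and the origin. By~\eqref{eq:interp}, for $j\ne n$,
\begin{align*}
\big\langle(x_{n-1},0)-z_n,\;z_j+(0,\eps)-z_n\big\rangle
&\le\frac{3\eps}{4}+f_j-f_n-(1+f_n)(\eps+f_j-f_n)\\
&\le-\frac\eps4+f_n^2<0.
\end{align*}
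Thus $z_n$ is the projection of $(x_{n-1},0)$ onto $\cC_n$. The projection of $z_n$ onto $\cQ$ is $(x_n,0)$. If the algorithm starts at the origin and is given $\cC_1,\dots,\cC_N$, it therefore ends with error
\begin{equation}\label{eq:excursion}
(1+f_N)^2-1\ge\frac{\eps H_N}{4}\ge\frac\eps4\log\frac1\eps.
\end{equation}

Now let $\{\cP_n\}$ consist of consecutive blocks, where block $k$ is $k$ copies of $\cP$ followed by $\cC_1,\dots,\cC_N$. By~\eqref{eq:main}, the error after the $k$ copies of $\cP$ is at most $\Delta/k$. By compactness and uniqueness of the optimal pair, the iterate in $\cQ$ at that time tends to the origin as $k\to\infty$. Projections are continuous, so the error at the end of block $k$ tends to the left side of~\eqref{eq:excursion}.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Under the three point and four point properties, the cost of the AAM algorithm converges to the optimum whenever the sets converge, however slowly. The worst-case error at any finite time is a harmonically weighted sum of the past perturbations plus an initial term of order $1/N$. Persistent perturbations are amplified by a logarithmic factor, and this also happens for projections onto convex sets. For projections, we have not determined the best constant or the behavior in a fixed dimension.

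\end{document}
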